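# A Short Proof of Global Convergence for Student's t Kalman Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the global convergence theorem of Aravkin, Burke and Pillonetto for the Gauss-Newton method behind their Student's t Kalman smoothers. Applying convexity to an exact difference quotient produces one step size that is acceptable at all iterations with bounded direction and a given predicted decrease. Counting these iterations proves the theorem. No Lipschitz constant, analysis of rejected steps, or result from convex-composite optimization is needed.

One assertion of the theorem needs a correction. The printed outer function contains an indicator term, and with that term the iterates can converge to a nonstationary point at which all Student's t residuals vanish. We give an example and prove the theorem in every other case. There is no exception for finite outer functions, including the one that gives the block tridiagonal smoothing step.

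## 1. Introduction

Kalman smoothing with Student's t errors tolerates outliers in the data and jumps in the state, at the price of a nonconvex objective. Aravkin, Burke and Pillonetto [4] write this objective as $K=\rho\circ F$, with $\rho$ convex and $F$ smooth, and minimize it by a Gauss-Newton method with backtracking. Their main result [4, Theorem 5.1] says that, along any subsequence with bounded search directions, the predicted decrease tends to zero and cluster points are stationary. It builds on Burke [5] and extends the analysis of the $\ell_1$-Laplace smoother in [2].

The conference version [3] quotes the central part of the result from [5, Theorem 2.4]. The proof in [4] is by contradiction. It extracts a subsequence on which the step sizes vanish, confines the values of $F$ at the last rejected trial points to a compact set, and bounds the linearization error with a Lipschitz constant for $\rho$ on that set. Stationarity is then obtained from [5, Theorem 3.6]. Ochs, Fadili and Brox [7, Proposition 20] use the same kind of contradiction for abstract models, whose error bound is a hypothesis. Burke and Engle [6, Theorem 4.1] derive a lower bound on the step size from a rejected step. They assume that both $\rho$ and the Jacobian of $F$ are Lipschitz on suitable sets, and reach stationarity by epi-convergence.

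Our proof differs in two ways. First, we never estimate the error between $K$ and its model at a trial point. We write $F(x+td)$ exactly as a convex combination, so that convexity supplies the factor $t$ for which a Lipschitz estimate is otherwise needed. Second, we choose one step size in advance, without reference to the iterates. This removes the contradiction, the vanishing steps and the rejected trial points.

The ingredients are classical. Finding a uniformly acceptable step and adding up the decreases goes back to Armijo [1], and uniform descent arguments are used throughout Polak's book [8]. Placing a difference quotient inside a convex function is familiar from proofs of the chain rule for directional derivatives. The final passage to the limit is a shortened form of the one in [4]. Our contribution is the short proof obtained by combining them, together with the correction.

Section 2 recalls the smoothing problem. Section 3 proves the theorem and its two corollaries. Section 4 shows that the correction is necessary, and Section 5 concludes.

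## 2. Smoothing Framework

The state sequence is $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$. Its process and measurement residuals are
$$
w_k(x)=x_k-g_k(x_{k-1}),\qquad v_k(x)=z_k-h_k(x_k),
$$
where $g_1$ is a known constant. Each residual splits into a Gaussian part and a Student's t part, marked $G$ and $S$, with positive definite matrices $Q_k^G,Q_k^S$ for $w_k$ and $R_k^G,R_k^S$ for $v_k$. Write $\|y\|_A^2=y^TAy$, and denote Jacobians by the superscript $(1)$.

Let $u(x)$ collect the Gaussian residuals, let $B$ be their block diagonal covariance, and set
$$
f(x)=\frac12\sum_{k=1}^N\left(s\ln\Big[1+\tfrac1s\|v_k^S\|^2_{(R_k^S)^{-1}}\Big]+r\ln\Big[1+\tfrac1r\|w_k^S\|^2_{(Q_k^S)^{-1}}\Big]\right),
$$
where $r,s>0$ are the degrees of freedom. The objective is $K=\rho_0\circ F$, with
$$
F(x)=\big(f(x),u(x)\big),\qquad \rho_0(c,u)=c+\tfrac12\|u\|^2_{B^{-1}}. \tag{2.1}
$$
The curvature of $f$ is approximated by the symmetric matrix $U(x)$ defined by
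$$
d^TU(x)d=\sum_{k=1}^N\left(\frac{s\,\|(v_k^S)^{(1)}d\|^2_{(R_k^S)^{-1}}}{s+\|v_k^S\|^2_{(R_k^S)^{-1}}}+\frac{r\,\|(w_k^S)^{(1)}d\|^2_{(Q_k^S)^{-1}}}{r+\|w_k^S\|^2_{(Q_k^S)^{-1}}}\right).
$$
With $C=U+(u^{(1)})^TB^{-1}u^{(1)}$, expanding the square gives
$$
\rho_0\big(F(x)+F^{(1)}(x)d\big)+\tfrac12d^TU(x)d-K(x)=\nabla K(x)^Td+\tfrac12d^TC(x)d. \tag{2.2}
$$

The smoothing step minimizes this quadratic by a block tridiagonal solve. In the convergence analysis of [4], however, $\rho_0$ is replaced by the coercive function $\rho_0(c,u)+\delta_{\mathbb R_+}(c)$, where $\delta_{\mathbb R_+}$ is $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Since $f\ge0$, this leaves $K$ unchanged, but it adds the constraint $f(x)+f^{(1)}(x)d\ge0$ to the subproblem. We treat both versions together.

## 3. Algorithm and Global Convergence

In this section $\rho_0:\mathbb R^p\to\mathbb R$ is any convex function, $F:\mathbb R^{nN}\to\mathbb R^p$ is any continuously differentiable map, and $U(x)$ is any symmetric positive semidefinite matrix depending continuously on $x$. The outer function $\rho$ takes one of two forms:

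- **(A)** $\rho=\rho_0$. This includes (2.1), as well as nonsmooth penalties such as that of [2].
- **(B)** $\rho(c,u)=\rho_0(c,u)+\delta_{\mathbb R_+}(c)$, and the first component $f$ of $F$ is nonnegative. This includes the function printed in [4, (5.2)].

In both cases $K=\rho\circ F=\rho_0\circ F$. Following [4], put
$$
\Delta(x;d)=\rho\big(F(x)+F^{(1)}(x)d\big)+\tfrac12d^TU(x)d-K(x),\qquad \Delta^*(x)=\inf_d\Delta(x;d),
$$
and call $x$ stationary if $0\in\partial K(x)=F^{(1)}(x)^T\partial\rho(F(x))$. Since $\Delta(x;0)=0$, we have $\Delta^*(x)\le0$.

We use two textbook facts about finite convex functions on Euclidean space. They are continuous [9, Corollary 10.1.1], hence bounded and uniformly continuous on bounded sets. They also satisfy $\partial(\phi+\psi)=\partial\phi+\partial\psi$, and $\partial(\phi\circ A)(d)=A^T\partial\phi(Ad)$ for linear $A$ [9, Theorems 23.8 and 23.9].

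At a fixed $x$, the indicator in (B) affects neither $\partial K(x)$ nor the values $\Delta(x;d)$ for small $d$. Indeed, either $f(x)>0$, or $x$ minimizes $f$ and so $f^{(1)}(x)=0$. In both cases, therefore, the convex function $\Delta(x;\cdot)$ has subdifferential $\partial K(x)$ at $0$, and
$$
\Delta(x;d)\ge0\ \text{ for all small } d\quad\Longrightarrow\quad 0\in\partial K(x). \tag{3.1}
$$

The method is [4, Algorithm 5.1] with zero termination tolerance.

**Algorithm 3.1** (Gauss-Newton). Given $x^0$ and $\eta,\beta,\gamma\in(0,1)$, repeat for $\nu=0,1,\dots$:

1. (Direction) Choose $d^\nu$ with $\Delta_\nu:=\Delta(x^\nu;d^\nu)\le\eta\Delta^*(x^\nu)$. Stop if $\Delta_\nu\ge0$.
2. (Line search) Let $t_\nu$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $K(x^\nu+td^\nu)\le K(x^\nu)+\beta t\Delta_\nu$.
3. (Update) Put $x^{\nu+1}=x^\nu+t_\nu d^\nu$.

A direction exists whenever $\Delta^*(x^\nu)$ is finite, for instance when $\rho$ is bounded below. By construction,
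$$
\Delta_\nu/\eta\le\Delta^*(x^\nu)\le0. \tag{3.2}
$$

**Theorem 3.2.** *Let $L=\{x\mid K(x)\le K(x^0)\}$, and let $\mathbb B$ be the closed unit ball. Suppose that $F$ and $F^{(1)}$ are bounded on $L$, and that $F^{(1)}$ is uniformly continuous on $L+\tau\mathbb B$ for some $\tau>0$. Then every line search in Algorithm 3.1 is finite, and any sequence it generates satisfies one of the following:*

*(i) The algorithm stops at a stationary point.*

*(ii) $\|d^\nu\|\to\infty$.*

*(iii) $\Delta_\nu\to0$ and $\Delta^*(x^\nu)\to0$ along every subsequence $I$ on which $d^\nu$ is bounded.*

*Moreover, for any such $I$, every cluster point $\bar x$ of $\{x^\nu\}_{\nu\in I}$ is stationary, provided in case (B) that $f(\bar x)>0$.*

The hypotheses of [4, Theorem 5.1] imply ours. There $\rho$ is coercive, so $\Lambda=\{y\mid\rho(y)\le K(x^0)\}$ is bounded, and $L=F^{-1}(\Lambda)$. Also, $F^{(1)}$ is assumed bounded and uniformly continuous on the larger set $\overline{\mathrm{co}}\,L+\tau\mathbb B$. The conclusions are those of [4] apart from the proviso in case (B), without which the statement is false (Section 4).

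*Proof.* **A common step size.** Fix $M,\alpha>0$, and let $P$ be the set of pairs $(x,d)$ with $x\in L$, $\|d\|\le M$ and $\Delta(x;d)\le-\alpha$. For $t\in[0,1]$ put
$$
y_t=F(x)+\int_0^1F^{(1)}(x+\theta td)\,d\;\mathrm d\theta,\qquad\text{so that}\qquad F(x+td)=(1-t)F(x)+t\,y_t .
$$
By hypothesis, $y_0=F(x)+F^{(1)}(x)d$ is bounded on $P$, and $y_t\to y_0$ uniformly on $P$ as $t\downarrow0$. Since $\rho_0$ is uniformly continuous on bounded sets, there is a single $t=\gamma^i$ with $\rho_0(y_t)\le\rho_0(y_0)+(1-\beta)\alpha$ throughout $P$. Convexity and $\rho_0(y_0)-K(x)\le\Delta(x;d)\le-\alpha$ now give, for all $(x,d)\in P$,
$$
K(x+td)-K(x)\ \le\ t\big[\rho_0(y_t)-K(x)\big]\ \le\ t\big[\Delta(x;d)+(1-\beta)\alpha\big]\ \le\ \beta t\,\Delta(x;d). \tag{3.3}
$$

**Counting.** Since $M$ and $\alpha$ are arbitrary, (3.3) shows inductively that each line search is finite and that the iterates descend within $L$. If $(x^\nu,d^\nu)\in P$, then $t_\nu\ge t$, so this iteration lowers $K$ by at least $\beta t\alpha$. As $K$ is bounded on $L$, only finitely many iterations have both $\|d^\nu\|\le M$ and $\Delta_\nu\le-\alpha$. With (3.2), this proves (iii) for every infinite run.

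**Stationarity.** If the algorithm stops, then $\Delta^*(x^\nu)=0$ by (3.2), and (3.1) gives (i). Otherwise let $x^\nu\to\bar x$ along a subsequence of $I$. In case (A), and in case (B) when $f(\bar x)>0$, the function $\Delta$ is continuous near $(\bar x,0)$. Hence for all small $d$,
$$
\Delta(\bar x;d)=\lim\Delta(x^\nu;d)\ge\lim\Delta^*(x^\nu)=0,
$$
and $\bar x$ is stationary by (3.1). $\square$

To apply the theorem to the whole sequence, one needs bounded directions. The next result obtains them under the hypotheses of [4, Corollary 5.2].

**Corollary 3.3.** *Suppose that $\Lambda$ and $L$ are bounded, and that $U(x)$ is positive definite on the null space of $F^{(1)}(x)$ for each $x\in L$. Then $\{x^\nu\}$ and $\{d^\nu\}$ are bounded, and Theorem 3.2 applies with $I$ the whole sequence.*

*Proof.* The sets $L$ and $L+\tau\mathbb B$ are compact, so the hypotheses of the theorem hold. Since $\Delta_\nu\le0$, both $F(x^\nu)$ and $F(x^\nu)+F^{(1)}(x^\nu)d^\nu$ lie in $\Lambda$, where $\rho$ is bounded. Hence $\|F^{(1)}(x^\nu)d^\nu\|^2$ and $(d^\nu)^TU(x^\nu)d^\nu$ are bounded. The matrix $(F^{(1)})^TF^{(1)}+U$ is continuous and positive definite on $L$, hence uniformly positive definite there. So $d^\nu$ is bounded. $\square$

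For the smoothers themselves, the second derivatives and the singular value condition assumed in [4, Corollary 5.3] can be dropped.

**Corollary 3.4** (Smoothers). *In the setting of Section 2, let $g_k$ and $h_k$ be continuously differentiable. In both cases (A) and (B), $\{x^\nu\}$ and $\{d^\nu\}$ are bounded, and Theorem 3.2 applies with $I$ the whole sequence. In particular, the iteration in case (A) with $d^\nu=-C(x^\nu)^{-1}\nabla K(x^\nu)$ either stops at a stationary point or has only stationary cluster points.*

*Proof.* All terms of $K$ are nonnegative, so each $w_k$ is bounded on $L$. The recursion $x_k=g_k(x_{k-1})+w_k$ then bounds $x_1,\dots,x_N$ in turn. Thus $L$ is compact and the hypotheses of the theorem hold.

The Jacobian of $w=(w_1,\dots,w_N)$ is lower triangular with unit diagonal, and $d^TC(x)d$ dominates a positive definite form in $w^{(1)}(x)d$. So $C$ is positive definite, and by compactness its eigenvalues on $L$ are at least some $\mu>0$. By (2.2),
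$$
\Delta(x;d)\ge-\|\nabla K(x)\|\,\|d\|+\tfrac\mu2\|d\|^2\qquad(x\in L).
$$
Hence $\Delta^*$ is finite on $L$, and $\Delta_\nu\le0$ gives $\|d^\nu\|\le(2/\mu)\max_L\|\nabla K\|$. $\square$

**Remark 3.5.** The bound on $F^{(1)}$ in Theorem 3.2 serves only to bound $y_0$ on $P$. Since $y_0\in\Lambda$ there, it can be omitted whenever $\Lambda$ is bounded, as in [4].

## 4. A Counterexample with the Indicator Term

Consider the T-Robust smoother of [4], which has Gaussian process noise and Student's t measurement noise. Take one scalar state and one scalar measurement, with $g_1=-1$, $h_1(x)=x$, $z_1=0$ and $Q_1=R_1=s=1$. Then
$$
f(x)=\tfrac12\ln(1+x^2),\qquad F(x)=\big(f(x),\,x+1\big),\qquad U(x)=\frac1{1+x^2},
$$
and
$$
K'(x)=\frac{x}{1+x^2}+x+1\ge1\qquad\text{for }x\ge0.
$$
The Jacobian $F^{(1)}$ is bounded, Lipschitz and injective everywhere, and $K$ has bounded level sets. So the hypotheses of Theorem 5.1 and Corollary 5.2 of [4] hold.

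**Proposition 4.1.** *Run Algorithm 3.1 on this problem in case (B) from $x^0=1$, with any parameters and any admissible directions. Then the directions are bounded and $x^\nu\to0$, although $\partial K(0)=\{1\}$.*

*Proof.* Suppose $x=x^\nu\in(0,1]$. This point is not stationary, so the algorithm does not stop and $\Delta_\nu<0$. By (2.2) and $K'(x)>0$, we have $d^\nu<0$. Since $\Delta_\nu$ is finite, $f(x)+f'(x)d^\nu\ge0$. Therefore
$$
0<-d^\nu\le\frac{f(x)}{f'(x)}=\frac{(1+x^2)\ln(1+x^2)}{2x}<\frac{(1+x^2)\,x}{2}\le x .
$$
Thus $|d^\nu|<1$ and $0<x^{\nu+1}<x^\nu$. By induction the iterates decrease to some $\bar x\ge0$, which is not stationary because $K'(\bar x)\ge1$. Theorem 3.2 then forces $f(\bar x)=0$, that is, $\bar x=0$. $\square$

The step of [4] that fails here is the passage to the limit in $\Delta(x^\nu;d)$. For fixed $d<0$, this quantity equals $+\infty$ for all large $\nu$, whereas $\Delta(0;d)=d+d^2$.

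## 5. Discussion and Conclusions

The convergence theorem rests on the single inequality (3.3), which uses only convexity and continuity of the outer function and uniform convergence of the difference quotients of $F$. That inequality shows both that the line search ends and that the predicted decrease vanishes. It also bounds the number of iterations with $\|d^\nu\|\le M$ and $\Delta_\nu\le-\alpha$ by $(K(x^0)-\inf_LK)/(\beta t\alpha)$.

The three alternatives of [4, Theorem 5.1] hold exactly as printed. The assertion about cluster points holds for every finite outer function. With the indicator term it can fail, but only where $f(\bar x)=0$. This does not affect the block tridiagonal smoothing step, which corresponds to case (A) and is covered without exception by Corollary 3.4.

## References

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16:1–3, 1966.

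[2] A. Y. Aravkin, B. M. Bell, J. V. Burke, and G. Pillonetto. An $\ell_1$-Laplace robust Kalman smoother. *IEEE Transactions on Automatic Control*, 56(12):2898–2911, 2011.

[3] A. Y. Aravkin, J. V. Burke, and G. Pillonetto. Robust and trend-following Kalman smoothers using Student's t. In *Proc. of SYSID*, 2012. arXiv:1001.3907.

[4] A. Y. Aravkin, J. V. Burke, and G. Pillonetto. Robust and trend-following Student's t-Kalman smoothers. arXiv:1303.5588, March 2013. All numbering and comments above refer to this version. A journal version appeared in *SIAM Journal on Control and Optimization*, 52(5):2891–2916, 2014.

[5] J. V. Burke. Descent methods for composite nondifferentiable optimization problems. *Mathematical Programming*, 33:260–279, 1985.

[6] J. V. Burke and A. Engle. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

[7] P. Ochs, J. Fadili, and T. Brox. Non-smooth non-convex Bregman minimization: unification and new algorithms. arXiv:1707.02278, 2017.

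[8] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
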